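\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Contextual Brokerage with Atoms:\\ Nearly Tight Regret Bounds under Full Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear contextual brokerage with full feedback, the regret is logarithmic when valuations have bounded densities. It can be linear when they have atoms and the noise law changes adversarially. We determine, up to logarithmic factors, the rates between these extremes, for $[0,1]$-valued valuations with independent zero-mean noise, horizon $T$, and dimension $d\le T$.
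We construct a symmetric noise law on a tick grid, depending on $T/d$, under which every broker suffers regret $\Omega(d^{3/4}T^{1/4})$, although the law is known and never changes. We match this bound for every known sequence of noise laws.
When the laws are unknown and change fewer than $S\le T$ times, the minimax regret is $\widetilde\Theta(\sqrt{ST}+d^{3/4}T^{1/4})$.
Our algorithms take time exponential in $d$ and, for unknown laws, in $S$.
\end{abstract}

\section{Introduction}

A broker who posts a price between two traders creates surplus when one of them values the asset above that price and the other below it. Boli\'c, Cesari, and Colomboni \cite{bolic} cast this task as an online learning problem. Bachoc, Cesari, and Colomboni \cite{source} extended it to assets whose market value is a linear function of a $d$-dimensional context. If valuations have densities bounded by $L$ and are revealed after each round, they obtain regret $O(Ld\ln T)$. Without the density assumption they prove a linear lower bound.

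Valuations quoted in ticks, or clustered at round numbers, have no density. It is therefore worth asking how much of the positive result can be saved. The impossibility proof \cite[Theorem 5.2]{source} does not answer this question, because it secretly redraws the noise law in every round. Without contexts, a fixed law with atoms can be learned with regret $\sqrt T$ \cite{bolic}. Contexts add a real difficulty, however. The best price may be an atom, whose premium is lost by any error in the price, however small, and this atom moves with the context.

We show that sublinear regret can be saved and logarithmic regret cannot. Learning the noise and following it through the context space have separate costs, which add. The second cost is $d^{3/4}T^{1/4}$, up to logarithms.

\subsection{Setting}

We use the model of \cite{source}. Throughout, $T\ge3$ is known and $d,S\in[T]:=\{1,\dots,T\}$. We write $e_i$ for the coordinate vectors and $\clip$ for the projection of $\R$ onto $[0,1]$.

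\paragraph{Online protocol.}
In round $t$ the broker sees a context $c_t\in[0,1]^d$ and posts a price $P_t\in[0,1]$. The traders' valuations $V_t,W_t\in[0,1]$ are then revealed (\emph{full feedback}). The contexts form an arbitrary deterministic sequence.

\paragraph{Market value and noise.}
For an unknown $\phi\in[0,1]^d$, the market value is $m_t=c_t^\top\phi$, and
\[
V_t=m_t+\xi_t,\qquad W_t=m_t+\zeta_t .
\]
The variables $\xi_1,\zeta_1,\xi_2,\zeta_2,\dots$ are independent and have mean zero. The \emph{noise law} of round $t$ is the pair formed by the distributions of $\xi_t$ and $\zeta_t$. These two distributions may differ, and we assume no regularity of either.
The noise is \emph{known} if the broker is told the noise law at the start of each round. It is \emph{$S$-piecewise stationary} if $[T]$ splits into at most $S$ intervals on each of which the noise law is constant.

\paragraph{Gain from trade and regret.}
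For real $p,v,w$, let
\[
\g(p,v,w):=|v-w|\,\I\{\min(v,w)\le p\le\max(v,w)\}.
\]
As in \cite{bolic,source}, an indifferent trader accepts either side of the trade. Put $\GFT_t(p):=\g(p,V_t,W_t)$ and $G_t(p):=\E[\GFT_t(p)]$. Since $P_t$ is independent of $(V_t,W_t)$, the regret of \cite{source} is
\[
R_T:=\sup_{f\colon[0,1]^d\to[0,1]}\sum_{t=1}^T\E\bigl[G_t(f(c_t))-G_t(P_t)\bigr]
\ \le\
\overline R_T:=\sum_{t=1}^T\E\Bigl[\max_pG_t(p)-G_t(P_t)\Bigr].
\]
Equality holds when rounds with the same context share an optimal price. This is the case in all our lower bounds.

\subsection{Challenges and contributions}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Noise & Benchmark & Lower bound & Upper bound\\
\midrule
Known & any function & $d^{3/4}T^{1/4}$ & $(d\ln T)^{3/4}T^{1/4}$\\
Unknown, $S$ pieces & any function & $\sqrt{ST}+d^{3/4}T^{1/4}$ & $\sqrt{ST\ln T}+(d\ln T)^{3/4}T^{1/4}$\\
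Unknown, arbitrary & affine functions & $\sqrt{dT}$ & $\sqrt{dT\ln T}$\\
\bottomrule
\end{tabular}
\caption{Full-feedback regret without a density assumption, up to universal constants, for $d,S\le T$.}
\label{tab}
\end{table}

Table~\ref{tab} collects the rates.
\begin{enumerate}
\item We prove an $\Omega(d^{3/4}T^{1/4})$ lower bound for a known, fixed, symmetric noise law shared by both traders (Theorem~\ref{t:lower-known}). The law has a slowly varying profile on a grid and one slightly heavier atom. Shifting it by one tick is hard to detect, yet it moves the only optimal price.

\item We match this bound, up to $(\ln T)^{3/4}$, for all known noise laws (Theorem~\ref{t:upper-known}). No finite grid of parameters contains an optimal policy, so we use experts that interpolate observed valuations. Exponential weights over these experts would guarantee only $\sqrt{dT\ln T}$. We instead compare prices in pairs, through both their gains and their quantiles. Ignoring logarithms, the idea is that quantile errors sum to $\sqrt{dT}$ and bound the variance of the gain comparisons. This leaves regret $\sqrt{d\sqrt{dT}}$.

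\item For unknown $S$-piecewise stationary noise, the minimax regret is $\widetilde\Theta(\sqrt{ST}+d^{3/4}T^{1/4})$ (Theorems~\ref{t:upper-unknown} and~\ref{t:lower-unknown}). At $S=T$ this recovers the impossibility result of \cite{source}. At $S=1$ and $d\le T^{1/3}$ it is the non-contextual rate $\sqrt T$, up to logarithms.

\item Two short results mark the limits of these bounds. Against affine pricing rules, arbitrary unknown noise is learnable with minimax regret $\widetilde\Theta(\sqrt{dT})$ (Theorem~\ref{t:affine}). With two-bit feedback, even a known fixed law can force linear regret (Proposition~\ref{p:two-bit}).
\end{enumerate}
These are statistical results. The algorithms use exact real arithmetic and maintain $T^{O(d)}$ weights, or $T^{O(d+S)}$ weights for unknown piecewise stationary noise.

\subsection{Related Works}

The closest works are \cite{bolic} and \cite{source}. The first treats atoms when there are no contexts and all valuations are i.i.d. It proves a $\Theta(\sqrt T)$ rate under full feedback and a linear lower bound under two-bit feedback. The second allows the traders to have different laws, and its upper bounds require bounded densities. Lemma~\ref{l:structure} extends the formulas for the expected gain in both papers. The device of presenting the coordinate vectors in consecutive blocks comes from \cite{source}.

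The later analyses of contextual brokerage that we know of retain bounded densities. Non-parametric market values are studied in \cite{nonparam} and heavy-tailed valuations in \cite{zhao}. The latter justifies the assumption by invoking the linear lower bound for context-independent noise. Theorem~\ref{t:upper-unknown} shows that, for valuations in $[0,1]$, that bound does not extend to a fixed noise law. Contextual trade with fixed buyer and seller roles is studied in \cite{gaucher,cosson}, and contextual pricing with non-Lipschitz demand in \cite{xuwang}.

Exact recovery in linear regression when some responses are noiseless is studied in \cite{diak,compton}. The expression $d^{3/4}n^{1/4}$ occurs in \cite{compton} as a computational threshold for the number of noiseless samples among $n$. Our bound concerns regret and holds for all algorithms. We know of no reduction between the two problems.

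Several of our tools are borrowed. Experts indexed by the rounds in which they update go back to \cite{bendavid}; see \cite{hanneke} for infinite label sets. Our weight update and its analysis through $\ln(1+u)\ge u-u^2$ follow the Prod algorithm \cite{prod}. Reweighting candidates by noisy comparisons is the principle of noisy binary search \cite{burnashev}. Antisymmetric games between policies appear in dueling bandits \cite{dudik}. The lower bounds use the methods of Le Cam and Assouad \cite{tsybakov}.

\section{Structural and Technical Results}
\label{s:structural}

We first describe one round and omit the time index. Let $\lambda$ be the sum of the distributions of $V$ and $W$, a measure of mass $2$. Let $h_0(x):=(1+\sgn x)/2$, with $\sgn0=0$, and define
\begin{gather*}
J(p):=\tfrac12|V-W|\bigl(\I\{V=p\}+\I\{W=p\}\bigr)\in[0,\tfrac12],\qquad A(p):=\E[J(p)],\\
\Gamma:=\int(m-x)h_0(m-x)\dif\lambda(x),\qquad
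r(p):=\int(x-m)\bigl(h_0(p-x)-h_0(m-x)\bigr)\dif\lambda(x).
\end{gather*}
The next lemma splits the gain into a cost $r$ for leaving the market value and a premium $A$ for hitting an atom. All lemmas are proved in the appendices.

\begin{lemma}
\label{l:structure}
Let $V,W$ be independent and $[0,1]$-valued, with common mean $m$. For every $p\in\R$:
\begin{enumerate}
\item[(a)] $G(p)=\Gamma-r(p)+A(p)$.
\item[(b)] $0\le A(p)\le\lambda\{p\}/2$ and $0\le r(p)\le2|p-m|$. Moreover, $r(p')\le r(p)$ if $p'$ lies between $m$ and $p$.
\item[(c)] If $V$ and $W$ have the same distribution $\mu$, then
\[
G(p)-\Gamma\le\mu\{p\}\bigl(\E|W-p|-|p-m|\bigr),
\]
with equality if $\mu$ has no mass strictly between $m$ and $p$.
\end{enumerate}
\end{lemma}

The map $s\mapsto\E[\g(s,\xi,\zeta)]$ is upper semicontinuous by Fatou's lemma, and it vanishes outside the convex hull of the supports of $\xi$ and $\zeta$. For each noise law, fix a maximizer $s^\star$ in this hull. Then $p^\star:=m+s^\star\in[0,1]$ maximizes $G$. Write
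\[
a:=\lambda\{p^\star\},\qquad\Delta(p):=G(p^\star)-G(p).
\]
Since $G(p^\star)\ge G(m)\ge\Gamma$, part (a) gives
\begin{equation}
\label{e:basic}
r(p)\le\Delta(p)+A(p)=A(p^\star)-r(p^\star)+r(p).
\end{equation}

We next build a finite class of experts that can hit atoms exactly. Let $\kappa:=T^{-2}$ and let $k\ge d$ be an integer. Suppose that deterministic quantities $x_t\in\R^k$ and $o_t,\sigma_t\in\R$ are available at the start of round $t$. Write $Y_{t,1}:=V_t$ and $Y_{t,2}:=W_t$.

An \emph{expert} is a pair $f=(\psi,\tau)$, where $\psi\in\{0,\kappa/d,2\kappa/d,\dots,1\}^d$ and $\tau\subseteq[T]\times\{1,2\}$ has at most $k$ elements. In round $t$ it considers the linear system in $\vartheta\in\R^k$
\[
o_i+x_i^\top\vartheta=Y_{i,j}\qquad\text{for all }(i,j)\in\tau\text{ with }i<t.
\]
If the system is solvable and $x_t$ lies in the span of the $x_i$ occurring in it, all solutions give the same value of $o_t+x_t^\top\vartheta$. The expert then recommends $p_t(f):=\clip(o_t+x_t^\top\vartheta)$. Otherwise it recommends $p_t(f):=\clip(c_t^\top\psi+\sigma_t)$. The number $N$ of experts satisfies
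\begin{equation}
\label{e:count}
N\le(dT^2+1)^d(2T+1)^k\le T^{6k}.
\end{equation}

\begin{lemma}
\label{l:experts}
Fix $\theta\in\R^k$ and put $y_t:=o_t+x_t^\top\theta$. There are numbers $\tilde m_t$ with $|\tilde m_t-m_t|\le\kappa$, and variables $\iota_t\in\{0,1\}$ determined by the valuations before round $t$, such that
\[
\sum_{t=1}^T\lambda_t\{y_t\}\,\E[\iota_t]\le2k
\]
and, on every realization, a single expert recommends in all rounds the prices
\[
p_t^\circ:=\begin{cases}\clip(y_t)&\text{if }\iota_t=0,\\ \clip(\tilde m_t+\sigma_t)&\text{if }\iota_t=1.\end{cases}
\]
\end{lemma}

The last lemma of this section is the testing argument behind our full-feedback lower bounds. The \emph{affinity} of two discrete distributions $\mu,\mu'$ is $\sum_x\sqrt{\mu\{x\}\mu'\{x\}}$.

\begin{lemma}
\label{l:blocks}
Let $b\in[T]$ and $n:=\lfloor T/b\rfloor$. Split $[T]$ into $b$ consecutive blocks of $n$ rounds, appending any remaining rounds to the last block. Consider instances indexed by $\omega\in\{-1,1\}^b$, in which all valuations in block $i$ have a discrete distribution $\mu_{i,\omega_i}$. Assume that the contexts, and any other information given to the broker, do not depend on $\omega$. Assume also that, for each $i$:
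\begin{enumerate}
\item[(i)] the affinity of $\mu_{i,1}$ and $\mu_{i,-1}$ is at least $1-1/(4n)$;
\item[(ii)] there are prices $p_{i,1}\ne p_{i,-1}$ such that, under $\mu_{i,\pm1}$, the expected gain of $p_{i,\pm1}$ exceeds that of every other price by at least $\gamma>0$.
\end{enumerate}
Then every algorithm has $\overline R_T\ge bn\gamma/16$ on one of these instances.
\end{lemma}

\section{Learning with Known Noise}

For $\ell>0$, let $h_\ell(x):=\clip\bigl(\frac12+\frac x{2\ell}\bigr)$. For $\ell\ge0$, define
\[
B_{t,\ell}(p):=h_\ell(p-V_t)+h_\ell(p-W_t),\qquad H_{t,\ell}(p):=\E[B_{t,\ell}(p)].
\]
Thus $H_{t,\ell}$ is the distribution function of $\lambda_t$, smoothed at scale $\ell$. Set
\[
\eta:=\Bigl(\frac{k\ln T}{T}\Bigr)^{1/4}.
\]

The algorithm needs little information about the noise. In round $t$ it receives a \emph{hint} $(x_t,o_t,\sigma_t,\ell_t,q_t)$, where $\sigma_t\in[-1,1]$, $\ell_t\in\{0,1/T\}$, and $q_t\in[0,2]$. A deterministic sequence of hints is \emph{correct} if some $\theta\in\R^k$ satisfies $p_t^\star=o_t+x_t^\top\theta$ for all $t$, and
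\begin{equation}
\label{e:hints}
\sigma_t=\sgn(s_t^\star)\,\kappa\max\Bigl\{0,\Bigl\lfloor\frac{|s_t^\star|}\kappa\Bigr\rfloor-1\Bigr\},\qquad
\ell_t=\frac{\I\{a_t\le\eta^2\}}T,\qquad
q_t=\kappa\Bigl\lfloor\frac{H_{t,\ell_t}(p_t^\star)}\kappa\Bigr\rfloor .
\end{equation}
These three numbers depend only on the noise law of round $t$. A broker who knows the noise can therefore form correct hints with $k=d$, $x_t=c_t$, and $o_t=s_t^\star$.

After each round the algorithm scores each price $p$ against each price $p'$. Omitting the time index, the score is
\[
u(p,p'):=\begin{cases}
\eta\bigl(\GFT(p)-\GFT(p')\bigr)+4\eta^2\sgn(p'-p)\bigl(B_\ell(p)+B_\ell(p')-2q\bigr)&\text{if }|p-p'|>\ell,\\[3pt]
\eta(1-5\eta)\bigl(J(p)-J(p')\bigr)-\eta\sigma\bigl(B_0(p)-B_0(p')\bigr)&\text{if }|p-p'|\le\ell.
\end{cases}
\]
In the first line, the second term favors the price whose quantile is closer to $q$. Its mean will pay for the variance of the first term. The second line handles prices that are very close and may still have much mass between them. It estimates their difference in gain with smaller variance. Note that $u(p,p')=-u(p',p)$, and that $|u|\le1/2$ when $\eta\le1/8$.

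\begin{algorithm}[h]
\caption{Pairwise reweighting (if $\eta>1/8$, post $1/2$ in every round instead)}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be the uniform distribution on the $N$ experts
\FOR{$t=1,\dots,T$}
\STATE Receive $c_t$ and the hint, draw an expert $f\sim\pi_t$, and post $P_t:=p_t(f)$
\STATE Observe $V_t,W_t$ and, for every expert $f$, set
\[
\pi_{t+1}(f):=\pi_t(f)\Bigl(1+\sum_{f'}\pi_t(f')\,u_t\bigl(p_t(f),p_t(f')\bigr)\Bigr)
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights stay positive because $|u_t|\le1/2$, and they sum to one by antisymmetry. The analysis rests on the following inequality for a single round.

\begin{lemma}
\label{l:duel}
Suppose that $\eta\le1/8$ and that \eqref{e:hints} holds. Let either $\iota=0$ and $p=p^\star$, or $\iota=1$ and $p=\clip(\tilde m+\sigma)$ with $|\tilde m-m|\le\kappa$. Then, for every $p'\in[0,1]$,
\[
\E\bigl[u(p,p')-u(p,p')^2\bigr]\ge\frac\eta2\Delta(p')-514\eta^4-17a\iota .
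\]
\end{lemma}

\begin{theorem}
\label{t:upper-known}
With full feedback and correct hints, Algorithm~\ref{alg} satisfies $\overline R_T\le1108\,(k\ln T)^{3/4}T^{1/4}$. In particular, for known noise, which may change in every round,
\[
R_T\le1108\,(d\ln T)^{3/4}T^{1/4}.
\]
\end{theorem}

\begin{proof}
The claimed bound equals $1108\eta^3T$. It exceeds $T$ if $\eta>1/8$, so assume $\eta\le1/8$. Apply Lemma~\ref{l:experts} with $y_t=p_t^\star$. On each realization, the expert recommending $p_1^\circ,\dots,p_T^\circ$ has initial weight $1/N$ and final weight at most $1$. Concavity of the logarithm and the bound $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$ give
\[
\ln N\ge\sum_{t=1}^T\ln\Bigl(1+\sum_f\pi_t(f)u_t\bigl(p_t^\circ,p_t(f)\bigr)\Bigr)
\ge\sum_{t=1}^T\sum_f\pi_t(f)\,(u_t-u_t^2)\bigl(p_t^\circ,p_t(f)\bigr).
\]
The identity of that expert depends on the whole realization, but it does not appear in this inequality. The quantities $\pi_t$, $p_t(f)$, $p_t^\circ$, and $\iota_t$ depend only on earlier valuations. We may thus condition on those valuations and apply Lemma~\ref{l:duel} to obtain
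\[
\ln N\ge\frac\eta2\overline R_T-514\eta^4T-17\sum_{t=1}^Ta_t\E[\iota_t].
\]
The last sum is at most $2k$. By \eqref{e:count} and $\eta^4T=k\ln T$, we get $\frac\eta2\overline R_T\le(6+514+34)\eta^4T$, as required.
\end{proof}

We now show that neither exponent can be improved. The hard law has about $2K$ atoms, most of mass of order $1/K$. Detecting a shift by one tick takes order $K^2$ samples. We add mass of order $K^{-3/2}$ to the central atom, which does not change the order of this sample size. Missing that atom for $K^2$ rounds then costs order $\sqrt K$.

\begin{theorem}
\label{t:lower-known}
For all $d\le T$, there are a sequence of contexts and a symmetric, finitely supported distribution $\nu$ with the following property. Let all $\xi_t$ and $\zeta_t$ have distribution $\nu$. For every full-feedback algorithm, even one that knows $\nu$ and all contexts in advance, some $\phi\in[0,1]^d$ yields valuations in $[0,1]$ and
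\[
R_T\ge\frac{d^{3/4}T^{1/4}}{1400}.
\]
\end{theorem}

\begin{proof}
Let $n:=\lfloor T/d\rfloor$ and $K:=\lceil\sqrt{18n}\rceil$, so that $5\le K\le5\sqrt n$. For $j\in\mathbb Z$, put
\[
\alpha_j:=\max\{0,K-|j|\}+\sqrt K\,\I\{j=0\},\qquad
Z:=\sum_j\alpha_j^2=\tfrac23K^3+2K^{3/2}+\tfrac43K .
\]
Then $\frac23K^3\le Z\le K^3$. Let $\nu$ give mass $\alpha_j^2/Z$ to the point $j/(2K)$.

Use $d$ blocks as in Lemma~\ref{l:blocks}, with context $e_i$ throughout block $i$. Set $\phi_i:=\frac12+\frac1{2K}\I\{\omega_i=1\}$. All valuations are multiples of $1/(2K)$ in $[0,1]$. We check the two conditions of the lemma.

\emph{Affinity.} Among the differences $|\alpha_{j+1}-\alpha_j|$, two equal $1+\sqrt K$, another $2K-2$ equal $1$, and the rest vanish. Their squares sum to $4K+4\sqrt K\le6K$. The two possible distributions in a block therefore have affinity
\[
\frac1Z\sum_j\alpha_j\alpha_{j+1}=1-\frac1{2Z}\sum_j(\alpha_{j+1}-\alpha_j)^2\ge1-\frac9{2K^2}\ge1-\frac1{4n}.
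\]

\emph{Gap.} For $\xi\sim\nu$,
\[
\E|\xi|=\frac1{KZ}\sum_{j=1}^{K-1}j(K-j)^2=\frac{K(K^2-1)}{12Z}\ge\frac1{13}.
\]
Fix a block and let $m$ be its market value. Lemma~\ref{l:structure}(c) gives $G(m)-\Gamma=(\alpha_0^2/Z)\E|\xi|$. Any price $p\ne m$ has mass at most $K^2/Z$, and $\E|W-p|-|p-m|\le\E|\xi|$. The same lemma gives $G(p)-\Gamma\le(K^2/Z)\E|\xi|$. Hence
\[
G(m)-G(p)\ge\frac{(K+\sqrt K)^2-K^2}{13Z}\ge\frac2{13K^{3/2}}\ge\frac1{73\,n^{3/4}}=:\gamma .
\]

Lemma~\ref{l:blocks} yields an instance with $\overline R_T\ge dn^{1/4}/1168$. Different blocks have different contexts, so $R_T=\overline R_T$. Finally, $n\ge T/(2d)$ and $1168\cdot2^{1/4}<1400$.
\end{proof}

In these instances the market value is the unique optimal price. The lower bound is thus separate from the phenomenon in \cite[Example 5.1]{source}, where an atom draws the optimum away from the market value.

\section{Unknown Noise}

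Correct hints can be described with $O(S\ln T)$ bits, so a broker who does not know the noise can try all of them. We use the following guarantee for exponential weights \cite[Theorem 2.2]{plg}. Given $M$ options and any sequence of $T$ reward vectors in $[0,1]^M$, its cumulative weighted reward is at least that of the best option minus $\sqrt{(T/2)\ln M}$.

\begin{theorem}
\label{t:upper-unknown}
There is a full-feedback algorithm, depending only on $d$ and $T$, such that for every $S\le T$ and every instance with $S$-piecewise stationary noise,
\[
R_T\le\overline R_T\le1200\Bigl(\sqrt{ST\ln T}+(d\ln T)^{3/4}T^{1/4}\Bigr).
\]
\end{theorem}

\begin{proof}
First suppose that $S$ is known, and let $k:=d+S$. A \emph{guess} consists of a partition of $[T]$ into $S$ intervals and, for each interval, a triple
\[
(\sigma,\ell,q)\in(\kappa\mathbb Z\cap[-1,1])\times\{0,1/T\}\times(\kappa\mathbb Z\cap[0,2]).
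\]
There are at most $T^S\bigl(2(2T^2+1)^2\bigr)^S\le T^{8S}$ guesses. In a round $t$ of its $j$-th interval, a guess supplies the hint formed by $x_t:=(c_t,e_j)\in\R^{d+S}$, $o_t:=0$, and the $j$-th triple.

One guess is correct. To find it, take a partition on whose intervals the noise law is constant, and take the triples from \eqref{e:hints}. The required $\theta$ consists of $\phi$ followed by the $S$ optimal offsets. In particular, the offsets are never rounded in $\theta$: the experts recover the optimal prices by interpolation.

Run one copy of Algorithm~\ref{alg} for each guess. The price distribution of a copy does not depend on the prices actually posted, so all copies can be simulated. Reward each copy with the mean of $\GFT_t$ under its price distribution, and select among the copies by exponential weights. By Theorem~\ref{t:upper-known},
\[
\overline R_T\le2\sqrt{ST\ln T}+1108\bigl((d+S)\ln T\bigr)^{3/4}T^{1/4}.
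\]
If $S\ln T\le T$, then $(S\ln T)^{3/4}T^{1/4}\le\sqrt{ST\ln T}$, and subadditivity of $z\mapsto z^{3/4}$ gives the claim with constant $1110$. Otherwise, $\overline R_T\le T\le\sqrt{ST\ln T}$.

If $S$ is unknown, combine the algorithms for $S=1,\dots,T$ in the same way. This adds at most $\sqrt{(T/2)\ln T}$.
\end{proof}

Running the algorithms for all $S\le T$ is only needed for adaptation. With $S$ given, the number of weights is $T^{O(d+S)}$.

The term $\sqrt{ST}$ is also necessary. We repeat a two-point test in each interval, in the spirit of the $\sqrt T$ bound of \cite{bolic} and the linear bound of \cite{source}.

\begin{theorem}
\label{t:lower-unknown}
For all $d,S\le T$, every full-feedback algorithm has an instance with unknown $S$-piecewise stationary noise on which
\[
R_T\ge\max\Bigl\{\frac{\sqrt{ST}}{1000},\ \frac{d^{3/4}T^{1/4}}{1400}\Bigr\}.
\]
\end{theorem}

\begin{proof}
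The second bound is Theorem~\ref{t:lower-known}. For the first, take $b:=S$ blocks, $n:=\lfloor T/b\rfloor$, and $\varepsilon:=1/(6\sqrt n)$. Let $\phi:=e_1$. Use the context $z_ie_1$ in block $i$, where $z_1,\dots,z_b\in[1/4,3/4]$ are distinct. In that block, both noise variables have the zero-mean distribution
\begin{equation}
\label{e:four}
\Pb\bigl[\xi=\pm\tfrac1{16}\bigr]=\frac{1\pm4\omega_i\varepsilon}4,\qquad
\Pb\bigl[\xi=\pm\tfrac14\bigr]=\frac{1\mp\omega_i\varepsilon}4 .
\end{equation}
The affinity of the two choices is
\[
\tfrac12\sqrt{1-16\varepsilon^2}+\tfrac12\sqrt{1-\varepsilon^2}\ge1-\tfrac{17}2\varepsilon^2\ge1-\frac1{4n}.
\]
For $s\ge0$ we have $\E|\xi-s|-s=2\E[\max(\xi-s,0)]$, and symmetrically for $s\le0$. Lemma~\ref{l:structure}(c) therefore gives
\[
G\bigl(m\pm\tfrac{\omega_i}{16}\bigr)-\Gamma=\tfrac3{128}(1\pm4\varepsilon)(1\mp\varepsilon)\ge0,
\]
and $G(p)\le\Gamma$ at every other price. So $m+\omega_i/16$ beats all other prices by at least $\gamma:=9\varepsilon/64$. The blocks have distinct contexts, and Lemma~\ref{l:blocks} yields
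\[
R_T=\overline R_T\ge\frac{3b\sqrt n}{2048}\ge\frac{\sqrt{bT}}{1000}.\qedhere
\]
\end{proof}

\section{Beyond Stationarity and Full Feedback}

If the noise is unknown and changes in every round, Theorem~\ref{t:lower-unknown} rules out competing with all functions of the context. One can still compete with every affine rule, including the market value and its constant shifts. Define
\[
R_T^{\mathrm{aff}}:=\sup_{\psi\in\R^d,\ s\in\R}\ \sum_{t=1}^T\E\bigl[G_t(c_t^\top\psi+s)-G_t(P_t)\bigr],
\]
where prices outside $[0,1]$ earn nothing.

\begin{theorem}
\label{t:affine}
Let $d\le T$. With full feedback and arbitrary unknown noise laws, some algorithm guarantees $R_T^{\mathrm{aff}}\le6\sqrt{dT\ln T}$. Every algorithm has $R_T^{\mathrm{aff}}\ge\sqrt{dT}/1000$ on some instance.
\end{theorem}

\begin{proof}
Run exponential weights on the experts of Section~\ref{s:structural}, with $k=d+1$, $x_t=(c_t,1)$, and $o_t=\sigma_t=0$. Fix an affine rule $y_t=x_t^\top\theta$ and apply Lemma~\ref{l:experts}. If $\iota_t=0$, then $G_t(p_t^\circ)\ge G_t(y_t)$. If $\iota_t=1$, then Lemma~\ref{l:structure} gives
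\[
G_t(y_t)-G_t(p_t^\circ)\le A_t(y_t)+r_t(p_t^\circ)\le\lambda_t\{y_t\}/2+2\kappa .
\]
These losses sum in expectation to at most $k+2\kappa T\le d+2$. The guarantee of exponential weights holds on every realization, and $p_t^\circ$ is independent of $(V_t,W_t)$. By \eqref{e:count},
\[
R_T^{\mathrm{aff}}\le\sqrt{3(d+1)T\ln T}+d+2\le6\sqrt{dT\ln T}.
\]
For the lower bound, use the noise \eqref{e:four} with $b=d$, context $e_i$ in block $i$, and $\phi=(1/2,\dots,1/2)$. The optimal prices are $c_t^\top(\phi+\omega/16)$, so $R_T^{\mathrm{aff}}=\overline R_T$. The calculation in the proof of Theorem~\ref{t:lower-unknown} applies unchanged.
\end{proof}

Full feedback is needed in all our upper bounds. Under \emph{two-bit feedback} the broker sees only $\I\{P_t\le V_t\}$ and $\I\{P_t\le W_t\}$. The needle-in-a-haystack argument of \cite{bolic} then works even for a known noise law.

\begin{proposition}
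\label{p:two-bit}
Let $c_t=e_1$ for all $t$, and let all noise variables be uniform on $\{-1/4,0,1/4\}$. For every two-bit algorithm, some $\phi$ with $\phi_1\in[1/4,3/4]$ gives $R_T=R_T^{\mathrm{aff}}\ge T/18$.
\end{proposition}

\begin{proof}
Draw $m=\phi_1$ uniformly from $[1/4,3/4]$. For each value of its random seed, the algorithm can post only finitely many prices over all feedback histories. Almost surely, none of them is an atom of the valuations. By Lemma~\ref{l:structure}(c), all of them have $G\le\Gamma$, whereas $G(m)=\Gamma+\frac13\cdot\frac16$. Averaging over $m$ proves the bound. The two regrets coincide because the optimal price is constant.
\end{proof}

\section{Conclusions}

Under full feedback, the logarithmic regret of \cite{source} cannot be extended to general valuations, even if the noise law is fixed and known. The achievable rate is then $d^{3/4}T^{1/4}$, and not knowing an $S$-piecewise stationary law adds $\sqrt{ST}$, both up to logarithms.

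Two questions remain open. Our upper and lower bounds differ by a factor of at most $O((\ln T)^{3/4})$. We also do not know whether the rates can be attained in time polynomial in $d$. The statistical--computational gaps studied in \cite{diak,compton} suggest that this may be difficult.

\appendix

\section{Proofs of the Structural and Technical Results}

\subsection{Proof of Lemma \ref{l:structure}}

Checking the position of $p$ relative to $V$ and $W$ gives the identity
\[
\g(p,V,W)=(V-W)\bigl(h_0(p-W)-h_0(p-V)\bigr)+J(p).
\]
By independence and equality of the means,
\[
\E[(V-W)h_0(p-W)]=\E[(m-W)h_0(p-W)],
\]
and the same holds with $V$ and $W$ exchanged. Thus $G(p)=\int(m-x)h_0(p-x)\dif\lambda(x)+A(p)$, which is (a).

The integrand defining $r(p)$ equals $|x-m|$ strictly between $m$ and $p$, equals $|p-m|/2$ at $x=p$, and vanishes elsewhere. This proves the claims about $r$ in (b). The bound on $A$ follows from $|V-W|\le1$.

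If both distributions are $\mu$, then $A(p)=\mu\{p\}\E|W-p|$ and $\lambda=2\mu$. The description of the integrand gives $r(p)\ge\mu\{p\}|p-m|$, with equality when there is no mass strictly between $m$ and $p$. This proves (c). \qed

\subsection{Proof of Lemma \ref{l:experts}}

Choose a grid point $\psi$ with $\|\psi-\phi\|_\infty\le\kappa/d$ and put $\tilde m_t:=c_t^\top\psi$. Build a list $\tau$ over time, starting from the empty list. Set $\iota_t:=1$ if $x_t$ is outside the span of the vectors $x_i$ of the rounds already listed, and $\iota_t:=0$ otherwise. If $\iota_t=1$ and $Y_{t,j}=y_t$ for some $j$, add one such pair $(t,j)$ to the list.

The listed vectors are linearly independent, so the final list has at most $k$ elements. Every equation it defines is solved by $\theta$. Hence the expert $(\psi,\tau)$ recommends $p_t^\circ$ in each round.

Since $\iota_t$ is independent of $(V_t,W_t)$, the probability that round $t$ is listed is
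\[
\E[\iota_t]\,\Pb[V_t=y_t\text{ or }W_t=y_t]\ge\tfrac12\E[\iota_t]\,\lambda_t\{y_t\}.
\]
These probabilities sum to at most $k$. \qed

\subsection{Proof of Lemma \ref{l:blocks}}

Fix a round $t$ among the first $n$ rounds of block $i$, and fix all signs other than $\omega_i$. Let $\Pb_+$ and $\Pb_-$ be the laws of the earlier valuations and the algorithm's random seed when $\omega_i=1$ and $\omega_i=-1$. They differ in at most $2n$ independent coordinates. Affinity is multiplicative over products, so their affinity is at least $(1-\frac1{4n})^{2n}\ge\frac12$.

Two probability measures with affinity $\rho$ satisfy $\Pb_+[E]+\Pb_-[E^c]\ge\rho^2/2$ for every event $E$ \cite[Section 2.4]{tsybakov}. Taking $E=\{P_t\ne p_{i,1}\}$ gives
\[
\Pb_+[P_t\ne p_{i,1}]+\Pb_-[P_t\ne p_{i,-1}]\ge\tfrac18 .
\]
For uniformly random $\omega$, each of these $bn$ rounds therefore contributes at least $\gamma/16$ to $\overline R_T$ on average. The remaining rounds contribute nonnegative amounts. \qed

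\section{Proof of Lemma \ref{l:duel}}

We abbreviate $u:=u(p,p')$ and use throughout that $\kappa\le1/T\le\eta^4$ and $\eta\le1/8$.

\paragraph{Properties of $p$.}
By \eqref{e:hints}, $|\sigma-s^\star|\le2\kappa$. Moreover, either $\sigma=0$, or $\sigma$ has the sign of $s^\star$ and $\kappa\le|\sigma|\le|s^\star|-\kappa$. Suppose $\iota=1$. If $\sigma=0$, then $|p-m|\le\kappa$. Otherwise $\tilde m+\sigma$ lies between $m$ and $p^\star$ and is not clipped. Using Lemma~\ref{l:structure}(b), we obtain for both values of $\iota$
\begin{equation}
\label{e:close}
|p-m-\sigma|\le2\kappa,\qquad|p-p^\star|\le3\kappa\iota,\qquad r(p)\le r(p^\star)+2\kappa .
\end{equation}
By \eqref{e:basic}, $\Delta(p)+A(p)\le a/2+2\kappa$. Since $\Delta(p)=0$ when $\iota=0$, it follows that
\begin{equation}
\label{e:small}
A(p)\le a/2+2\kappa,\qquad 2\eta\Delta(p)\le a\iota+\eta^4 .
\end{equation}

\paragraph{Case 1: $|p-p'|>\ell$.}
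Let $I$ be the closed interval with endpoints $p$ and $p'$, and put
\[
\delta:=|H_\ell(p')-H_\ell(p)|=\sgn(p'-p)\bigl(H_\ell(p')-H_\ell(p)\bigr).
\]
Every $x\in I$ satisfies $|h_\ell(p'-x)-h_\ell(p-x)|\ge1/2$. For $\ell=0$ this is immediate. For $\ell>0$ the left side equals $\frac12\min\{1,|p'-x|/\ell\}+\frac12\min\{1,|p-x|/\ell\}$, and $|p'-x|+|p-x|>\ell$. As $h_\ell$ is nondecreasing, we get $\lambda(I)\le2\delta$.

The gains at $p$ and $p'$ differ by at most $1$, and they agree unless a valuation lies in $I$. Also, $|B_\ell(p)+B_\ell(p')-2q|\le4$. Therefore
\begin{align*}
\E[u^2]&\le2\eta^2\lambda(I)+512\eta^4\le4\eta^2\delta+512\eta^4,\\
\E[u]&\ge\eta\bigl(\Delta(p')-\Delta(p)\bigr)+4\eta^2\delta-8\eta^2|H_\ell(p)-q| .
\end{align*}
If $\ell=1/T$, then $H_\ell$ is $T$-Lipschitz, so \eqref{e:hints} and \eqref{e:close} give $|H_\ell(p)-q|\le\kappa+3\kappa T\le4\eta^4$. If $\ell=0$, then $|H_\ell(p)-q|\le\kappa+2\iota$ and $\eta^2<a$. In both cases,
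\[
8\eta^2|H_\ell(p)-q|\le\eta^4+16a\iota .
\]
The terms in $\delta$ cancel, and \eqref{e:small} gives $\E[u-u^2]\ge\eta\Delta(p')-514\eta^4-17a\iota$.

\paragraph{Case 2: $|p-p'|\le\ell$.}
If $\ell=0$, then $p'=p$ and $u=0$, so the claim follows from \eqref{e:small}. Assume $\ell=1/T$, which means that $a\le\eta^2$. Define
\[
\beta:=r(p')-r(p)+\sigma\bigl(H_0(p)-H_0(p')\bigr)
=\int(m+\sigma-x)\bigl(h_0(p-x)-h_0(p'-x)\bigr)\dif\lambda(x).
\]
The integrand vanishes unless $|x-p|\le\ell$. By \eqref{e:close}, $|\beta|\le2(\ell+2\kappa)\le4\eta^4$. Lemma~\ref{l:structure}(a) gives
\begin{equation}
\label{e:mean}
\E[u]=\eta\bigl(\Delta(p')-\Delta(p)\bigr)-\eta\beta+5\eta^2\bigl(A(p')-A(p)\bigr).
\end{equation}

Since $J\in[0,1/2]$, $B_0\in[0,2]$, and $|\sigma|\le1$,
\[
u^2\le\eta^2\bigl(J(p)+J(p')\bigr)+4\eta^2|\sigma|\,|B_0(p)-B_0(p')| .
\]
The function $B_0$ is nondecreasing, so $\E|B_0(p)-B_0(p')|=|H_0(p)-H_0(p')|$. The definition of $\beta$ and \eqref{e:basic} give
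\[
|\sigma|\,|H_0(p)-H_0(p')|\le r(p)+r(p')+|\beta|\le\Delta(p)+A(p)+\Delta(p')+A(p')+|\beta| .
\]
Hence
\[
\E[u^2]\le\eta^2\bigl(5A(p)+5A(p')+4\Delta(p)+4\Delta(p')+4|\beta|\bigr).
\]
Subtract this from \eqref{e:mean}. The terms in $A(p')$ cancel, which is the purpose of the factor $1-5\eta$ in the score. We are left with
\[
\E[u-u^2]\ge(\eta-4\eta^2)\Delta(p')-(\eta+4\eta^2)\bigl(\Delta(p)+|\beta|\bigr)-10\eta^2A(p).
\]
Now $4\eta^2\le\eta/2$. By \eqref{e:small} and $a\le\eta^2$, we have $10\eta^2A(p)\le6\eta^4$ and $(\eta+4\eta^2)(\Delta(p)+|\beta|)\le a\iota+2\eta^4$. Thus
\[
\E[u-u^2]\ge\frac\eta2\Delta(p')-8\eta^4-a\iota,
\]
which completes the proof. \qed

\end{document}
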